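# On the ε-Optimality of Tsetlin Machines under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tsetlin Machine (TM) learns propositional formulas with teams of finite-state automata. Its convergence proofs for several input bits rest on absorbing states, which wrong labels destroy. In this article, we ask whether a fixed TM is nevertheless ε-optimal, that is, whether its long-run probability of computing the correct function tends to one as its automata deepen. For the positive-polarity TM, we show that the answer is no in general: at every positive noise rate, there is an input distribution on which no choice of hyper-parameters is ε-optimal for XOR. With uniform inputs, however, a suitably tuned TM is ε-optimal for XOR on any number of bits, at every noise rate below 1/2. Moreover, every Boolean function, under every input distribution, tolerates a positive noise rate. In both positive results, the failure probability is exponentially small in the number of automaton states.

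## 1 Introduction

A Tsetlin Machine (TM) [1] classifies Boolean inputs by a vote among conjunctive clauses. Each clause is assembled by Tsetlin Automata (TAs) [2], one per literal. A single TA copes with unreliable feedback through memory: with more states, it takes the wrong action less often. An automaton whose long-run error can be made arbitrarily small in this way is called ε-optimal [3]. Granmo [1] argued that the TM likewise finds the most accurate formula with probability arbitrarily close to one, and used Noisy XOR as a benchmark.

Zhang et al. [4] analyzed noise for one input bit and one clause, and found the intervals of the granularity parameter $s$ in which deep automata succeed. Jiao et al. [5] treated noise-free XOR. Their central observation is that the threshold $T$ cuts off reinforcement from a sub-pattern that already has enough clauses, which releases the other clauses for the remaining sub-pattern. Noise-free AND and OR followed in [6]. Belaid et al. [7] handled longer conjunctions with a modified learning rule. Most recently, Zhang, Jiao and Granmo [8] extended the analysis to $k$ bits. They showed that mislabelled samples prevent exact convergence, while observing that the TM still learns. To our knowledge, ε-optimality under label noise has been neither proved nor refuted beyond one bit.

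**Paper Contributions.** We adapt the mechanism of [5] to a chain without absorbing states. We choose $T$ so that one clause on a sub-pattern is still reinforced, whereas two clauses on it lose their support. For the positive-polarity TM of [5], we prove the following.

1. With uniform inputs, the TM is ε-optimal for $n$-bit XOR and $n$-bit AND at every noise rate below $1/2$, with explicit hyper-parameters (Theorem 1).
2. For every Boolean function and input distribution, the TM with $T=2$ is ε-optimal below a positive noise threshold (Theorem 2).
3. No such threshold holds for all distributions, even for two-bit XOR and with freely chosen hyper-parameters (Theorem 3).

Three general methods are borrowed. Comparing the costs of entering and leaving a set of states is the radius–coradius argument of Ellison [9]. Fluid limits with piecewise linear Lyapunov functions come from queueing theory [10, 11]. Steering a chain by a small change of measure is standard in large deviations [12].

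**Paper Organization.** Section 2 describes the TM and the noise model. Section 3 contains the theorems and their proofs, and Section 4 concludes. One inequality is deferred to Appendix 1.

## 2 Review of the Tsetlin Machine

### 2.1 Tsetlin Automata (TA)

We write a TA with $2N$ states as a counter $Z\in\{-N+1,\dots,N\}$. It includes its literal if $Z\ge1$ and excludes it otherwise. A step beyond either end is truncated. The *depth* of the counter is $Z$ if $Z\ge 1$, and $1-Z$ otherwise.

### 2.2 Tsetlin Machines (TMs)

Let $X=\{0,1\}^n$, and let $L(x)$ be the set of the $n$ literals that are true at $x$. A TM has $m$ clauses, and clause $j$ has a counter $Z_{j\ell}$ for each of the $2n$ literals $\ell$. The counters form the *state*, and their actions form the *configuration*.

Clause $j$ *covers* the set $C_j\subseteq X$ of inputs that satisfy all its included literals. This set is a subcube or is empty. We write $C\wedge\ell$ for the part of $C$ on which $\ell$ is true. The TM outputs 1 at $x$ if at least $Th$ clauses cover $x$. As in [5], a clause without literals covers everything during training but is not counted in the output.

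### 2.3 The Tsetlin Machine Game for Learning Patterns

#### 2.3.1 The Tsetlin Machine Game

Fix real parameters $T>0$ and $s>1$, and put $v(x)=\min(T,\#\{j:x\in C_j\})$. The feedback tables of [1, 5] amount to the following update on a sample $(x,y)$.

**Type I Feedback ($y=1$).** Each clause is selected independently with probability $u_1(x)=(T-v(x))/(2T)$. A selected clause updates every counter by
$$Z_{j\ell}\leftarrow Z_{j\ell}+\mathbf 1[x\in C_j\wedge\ell]-\xi_{j\ell},$$
where the $\xi_{j\ell}$ are independent Bernoulli variables with mean $1/s$.

**Type II Feedback ($y=0$).** Each clause is selected independently with probability $u_2(x)=(T+v(x))/(2T)$. A selected clause updates every counter by
$$Z_{j\ell}\leftarrow Z_{j\ell}+\mathbf 1[x\in C_j\wedge\neg\ell].$$
In particular, Type II Feedback raises only excluded counters.

#### 2.3.2 The Training Process with Wrong Labels

Inputs are drawn independently from a distribution $\mathcal D$. Each label equals $f(x)$, flipped independently with probability $\eta\in(0,1/2)$, so $f$ is the most accurate classifier. An input in the support of $\mathcal D$ is *positive* if $f(x)=1$ and *negative* otherwise. We assume that both kinds exist.

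A state is *wrong* if its output differs from $f$ somewhere on the support. The states form a finite Markov chain with a self-loop everywhere, so the probability of being wrong converges as time grows. Let $\mathrm{Err}(N)$ be the largest such limit over all initial states. The TM with hyper-parameters $(m,T,s,Th)$ is **ε-optimal** if $\mathrm{Err}(N)\to0$ as $N\to\infty$. Constants never depend on $N$.

## 3 Proof of the ε-Optimality and of Its Limits

Until Subsection 3.3, $Th=1$ and $m$ is the number of positive inputs. A *target state* is one in which clause $j$ includes exactly $L(x_j)$, for some bijection $j\mapsto x_j$ onto the positive inputs. Target states compute $f$. Both positive results use the following criterion.

**Lemma 1.** *Suppose there are positive constants $\omega,K,c,\rho,W$ with $e^K\omega<1$ such that, for large $N$:*

1. *In a target state, the probability that a counter steps towards the opposite action is at most $\omega$ times the probability that it steps away, before truncation.*
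2. *From every state, with probability at least $ce^{-KN}$, the chain visits within $WN$ steps a target state with all depths at least $\rho N$.*

*Then $\mathrm{Err}(N)=e^{-\Omega(N)}$.*

*Proof.* Start from a target state as in condition 2, and stop when some depth $Y$ falls to 0, that is, when an action changes. By condition 1, the expected increment of $\omega^Y$ is nonpositive for $Y<N$. For $Y=N$ it is at most $\omega^{N-1}$. The probability of stopping within $t$ steps is thus at most $2nm(\omega^{\rho N}+t\omega^{N-1})$.

Now consider the $k=\lceil Ne^{KN}/c\rceil$ windows of length $\lceil WN\rceil$ that precede a given large time. The visit in condition 2 fails in all of them with probability at most $e^{-N}$. Hence
$$\mathrm{Err}(N)\le e^{-N}+2nm\left(\omega^{\rho N}+k\lceil WN\rceil\omega^{N-1}\right)=e^{-\Omega(N)}.\qquad\blacksquare$$

### 3.1 The XOR Operator at Every Noise Rate below 1/2

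**Theorem 1.** *Let $n\ge2$, let $\mathcal D$ be uniform, and let $\eta\in(0,1/2)$. Put*
$$\theta=(1-2\eta)T-1,\qquad \kappa^*=\frac{m(1-\eta)(T-1)+(2^n-m)\eta T}{s}.$$
*Assume one of the following:*

- *(a) $f$ is two-bit XOR or $n$-bit AND, $T\ge2$, and $0<\theta<1$;*
- *(b) $f$ is $n$-bit XOR and $0<\theta\le\eta^2/800$.*

*If $s$ is chosen so that*
$$2\eta(1-\eta)T<\kappa^*<(1-\eta)(T-1),\tag{1}$$
*then $\mathrm{Err}(N)=e^{-\Omega(N)}$.*

The interval in (1) has length $(1-\eta)\theta>0$, so a suitable $s$ exists, and it satisfies $s>m$. This interval is the analogue of the one-bit intervals in [4]. In case (a), the integer $T=\lfloor1/(1-2\eta)\rfloor+1$ always qualifies. For example, two clauses with $T=8$ and $s=3.7$ are ε-optimal for XOR with 40% wrong labels.

**Rates.** With $p(x)=P(y=1\mid x)$, define
$$a(x)=p(x)(T-v(x)),\quad b(x)=(1-p(x))(T+v(x)),\quad g=a-b,\quad \kappa=a(X)/s,$$
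where a function applied to a set denotes its sum over that set. Put
$$\tau=1+\theta,\qquad b_1=\eta(T+1),\qquad \beta=2\eta(1-\eta)T=b_1+\eta\theta.$$
Then $g=\tau-v$ on positive inputs and $g=-\tau-v$ on negative inputs. Before truncation, the mean increment of $Z_{j\ell}$ is
$$\lambda^{-1}\big(a(C_j\wedge\ell)+b(C_j\wedge\neg\ell)-\kappa\big),\qquad\lambda=2^{n+1}T.\tag{2}$$

**Functions of a clause.** Write $z=Z/N$ and omit the clause index. With $x$ ranging over the positive inputs, let
$$h=\max\big(0,\max_\ell z_\ell\big),\qquad \nu=\min_x\max_{\ell\notin L(x)}z_\ell,\qquad \mu=\max_x\sum_{\ell\in L(x)}z_\ell,\qquad \Phi=h+\nu-\frac1n\sum_\ell z_\ell .$$
We have $0\le\Phi\le4$. If $\Phi=0$, then for some positive $x$, all coordinates in $L(x)$ equal $h$ and all others equal $\nu$.

Let $\mathcal T$ be the set of all $z$ such that, for some bijection $j\mapsto x_j$, we have $z_{j\ell}\ge0$ for $\ell\in L(x_j)$ and $z_{j\ell}\le0$ otherwise.

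**Fluid paths.** For small $\delta\ge0$, the *$\delta$-biased chain* gives $\xi_{j\ell}$ the mean $(1+\delta z_{j\ell})/s$. This adds $-\lambda^{-1}\delta\kappa z_{j\ell}$ to (2). The TM itself is the case $\delta=0$.

Measure time in units of $\lambda N$ steps and fix a finite horizon. Centering the untruncated increments of a counter gives a martingale. For each clause, we obtain one more by centering the sum of these increments over $L(x)$, where $x$ is the current maximizer in $\mu$, with ties broken in a fixed order. A run is *typical* if all these martingales stay within $\pm N^{2/3}$. By Azuma's inequality, this has probability tending to 1, uniformly in the initial state.

By the Arzelà–Ascoli theorem, every sequence of typical runs with $N\to\infty$ has a subsequence along which the rescaled counters, cumulative truncations and occupation times of the configurations converge uniformly to Lipschitz functions. We call the limit a *fluid path*.

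At almost every time, the derivatives of the occupation times form a probability distribution on configurations. We denote its mean by $\langle\cdot\rangle$, and say *always* for "in every configuration of positive weight". A literal with $z_\ell>0$ is always included, and a literal with $z_\ell<0$ is always excluded.

Put $\bar\kappa=\langle\kappa\rangle$, and write $G^\circ=G'+\delta\bar\kappa G$ for any Lipschitz function $G$ of time. Passing to the limit in (2) gives
$$z_\ell^\circ=d_\ell+r_\ell,\qquad d_\ell=\langle a(C\wedge\ell)+b(C\wedge\neg\ell)-\kappa\rangle .\tag{3}$$
The truncation term $r_\ell$ is zero for $|z_\ell|<1$, nonpositive at $1$, and nonnegative at $-1$. With $d_*=\langle a(C)-\kappa\rangle$, we have
$$d_{\neg\ell}=d_*-\langle g(C\wedge\ell)\rangle,\qquad d_\ell+d_{\neg\ell}=\langle a(C)+b(C)-2\kappa\rangle=2d_*-\langle g(C)\rangle.\tag{4}$$

Two Lipschitz functions have equal derivatives at almost every time at which they are equal. A maximum or minimum therefore has the derivative of any term that attains it, and $z_\ell=0$ implies $d_\ell=0$. Note also that $z_\ell>0$ implies $d_\ell=d_*$. All statements about derivatives below hold almost everywhere.

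The analysis consists of four lemmas, each under the hypotheses of Theorem 1.

**Lemma 2.**

1. *In every configuration, $\kappa<(1-\eta)T\le b(w)$ for every negative $w$.*
2. *If a subcube $E\subseteq C_j$ contains a negative input, then $g(E)\le0$. Also, $\sum_{w\in E}g(w)\operatorname{dist}(x,w)\le0$ for every positive $x$, where $\operatorname{dist}$ is the Hamming distance.*
3. *On a fluid path, every clause satisfies $\mu^\circ\ge nd_*+\sum_{\ell:z_\ell=1}r_\ell$.*

**Lemma 3.** *On a fluid path, $\int\bar\kappa\ge\frac34b_1\Delta-1$ over any interval of length $\Delta$. The times in this interval with $\bar\kappa\ge0.7\,b_1$, called active, have measure at least $\eta\Delta/20-1$.*

**Lemma 4.** *On a fluid path, every clause satisfies $\Phi'\le-\delta\bar\kappa\Phi$.*

**Lemma 5.** *There is a constant $t_2$ such that every fluid path with $\delta=0$ that starts with $\Phi=0$ in all clauses reaches $\mathcal T$ by time $t_2$.*

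Lemmas 2 and 3 supply the basic estimates. Lemma 4 shows that an arbitrarily weak bias aligns each clause with a single positive input, whatever the other clauses do. Lemma 5 shows that $T$ then removes duplicates. Together, they make the constant $K$ in Lemma 1 arbitrarily small.

#### 3.1.1 Proof of Lemma 2 and Lemma 3

*Proof of Lemma 2.* Part 1 follows from (1), since $\kappa\le\kappa^*T/(T-1)$.

On covered inputs, $g\le\theta<1$ if the input is positive, and $g\le-2$ if it is negative. Part 2 is thus clear when $E$ is a point. Otherwise, partition $E$ into parallel edges. No two positive inputs are adjacent, so each edge has a negative end $w'$, and $g(E)\le0$ follows. Since $w'\neq x$, the other end $w$ satisfies $\operatorname{dist}(x,w)\le2\operatorname{dist}(x,w')$. This gives the weighted inequality.

For part 3, let $x$ be the current maximizer in $\mu$ at some step of the chain. The increment of $N\mu$ is at least that of $\sum_{\ell\in L(x)}Z_\ell$. Before truncation, the latter has mean
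$$\lambda^{-1}\Big(n(a(C)-\kappa)-\sum_{w\in C}g(w)\operatorname{dist}(x,w)-\delta\kappa\mu\Big).$$
The sum over $w$ is nonpositive if $C$ is empty or contains a negative input. Otherwise $C=\{w\}$ with $w$ positive. Exactly $L(w)$ is then included, so $x=w$ and the sum is zero. We discard the truncations at the lower end, count all those at the upper end, and pass to the limit. ∎

*Proof of Lemma 3.* Checking the three possible signs of $z_\ell$ in (3) gives
$$(\min(z_\ell,0))'\ge\langle b(C\wedge\neg\ell)\rangle-\bar\kappa.$$
Let $I=\int\bar\kappa$. Adding the inequalities for $\ell$ and $\neg\ell$ yields $\int\langle b(C_j)\rangle\le2I+2$ for every clause.

In a subcube, positive inputs outnumber negative ones by at most one. Also, $b(w)\ge(1-p(w))(T+1)$ on $C_j$. Hence $p(C_j)\le1-2\eta+b(C_j)/(T+1)$, and so
$$\kappa\ge\kappa^*-\frac1s\sum_j\big(p(C_j)-(1-\eta)\big)\ge b_1-\frac1{s(T+1)}\sum_j\big(b(C_j)-b_1\big).$$
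With $\zeta=m/(s(T+1))<1/2$, integration gives $(1+2\zeta)I\ge(1+\zeta)b_1\Delta-2\zeta$, which implies the first claim. The second follows from $\bar\kappa\le T$, $b_1\ge\eta T$ and $T>1$. ∎

#### 3.1.2 Proof of Lemma 4

We must show that $\Phi^\circ\le0$. All literals with $z_\ell=1$ have the same truncation term $r=\delta\bar\kappa-d_*\le0$. Put $r=0$ if there are none. If $r<0$, then $d_*>0$, so $C$ is sometimes nonempty and at most $n$ literals are at 1. Consequently, for any literal $\ell$,
$$h^\circ=d_*\mathbf 1[h>0]+r,\qquad \Big(\frac1n\sum_{\ell'}z_{\ell'}\Big)^\circ\ge d_\ell+d_{\neg\ell}+r .$$
Define
$$B_\ell=d_*\mathbf 1[h>0]-d_{\neg\ell}=\begin{cases}\langle g(C\wedge\ell)\rangle,&h>0,\\-d_{\neg\ell},&h=0.\end{cases}$$
If $z_\ell=\nu>-1$, then $\nu^\circ\le d_\ell$, and therefore
$$\Phi^\circ\le B_\ell.\tag{5}$$
By Lemma 2, $B_\ell\le0$ whenever $C\wedge\ell$ always contains a negative input. For $h>0$, it suffices that $C\wedge\ell$ always is empty or contains a negative input. Let $x$ attain the minimum in $\nu$.

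**Case 1: $\nu>0$.** Here $h>0$ and $C$ never contains a positive input, so (5) proves the claim.

**Case 2: $\nu<0$.** Here $x\in C$ always. Take any $\ell\notin L(x)$, and let $w$ be the neighbour of $x$ at which $\ell$ is true. It is negative, and $C\wedge\ell$ is either empty or contains $w$. Thus $B_\ell\le0$ if $h>0$. If $h=0$, then either $z_{\neg\ell}=0$ and $B_\ell=0$, or $z_{\neg\ell}<0$ and $w\in C\wedge\ell$ always. So $B_\ell\le0$ in every case, and (5) settles $\nu>-1$.

If $\nu=-1$, then $\Phi=\frac1n\sum_{\ell\notin L(x)}(h-z_{\neg\ell})$. A term that vanishes has $(h-z_{\neg\ell})^\circ=0$. Any other term has $z_{\neg\ell}<1$, so $(h-z_{\neg\ell})^\circ\le B_\ell\le0$.

**Case 3: $\nu=0$.** Suppose first that the literals with nonnegative coordinates contain no complementary pair. They define a subcube $E$ that always lies in $C$. It is not a single positive input, since that would give $\nu<0$. It therefore contains a negative input. Any $\ell$ with $z_\ell=0$ has $E\subseteq C\wedge\ell$, and hence $B_\ell\le0$.

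Otherwise, some complementary pair is nonnegative. Its member $\ell\notin L(x)$ has $z_\ell=0$. If $z_{\neg\ell}>0$, then $h>0$ and $C\wedge\ell$ is always empty, so $B_\ell=0$.

It remains to treat $z_\ell=z_{\neg\ell}=0$. Then $B_\ell=d_*\mathbf 1[h>0]$, and (4) gives $2d_*=\langle g(C)\rangle$. Assume that $d_*>0$. By Lemma 2, some configuration of positive weight has $C=\{w\}$ with $w$ positive. The coordinates are then nonnegative on $L(w)$ and nonpositive elsewhere, so $w$ attains $\mu$. At least one coordinate in $L(w)$ is zero, whence
$$\mu^\circ\le(n-1)d_*+\sum_{\ell':z_{\ell'}=1}r_{\ell'}.$$
This contradicts part 3 of Lemma 2. Thus $d_*\le0$ and $B_\ell\le0$. ∎

#### 3.1.3 Proof of Lemma 5

By Lemma 4, every clause keeps $\Phi=0$. While $\nu>0$, the clause includes all literals, so $\nu'\le-\bar\kappa$. By Lemma 3, after a bounded time all clauses satisfy $h\ge0\ge\nu$ permanently. From then on, put
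$$\gamma_j(x)=\Big(\min_{\ell\in L(x)}z_{j\ell}-\max_{\ell\notin L(x)}z_{j\ell}\Big)_+,\qquad \Gamma=\max_{x\text{ positive}}\ \max_{i\ne j}\ \min(\gamma_i(x),\gamma_j(x)),$$
with $\Gamma=0$ if $m=1$. The gap $\gamma_j(x)$ equals $h_j-\nu_j$ at the input with which clause $j$ is aligned, and is zero elsewhere.

If $\Gamma=0$, the clauses with positive gaps occupy distinct inputs, and all coordinates of the other clauses vanish. Hence $z\in\mathcal T$. This covers AND. Since $\Gamma\le2$, it suffices for XOR to show that $\Gamma$ falls linearly over long intervals on which it is positive.

Let $0<\Gamma=\gamma_j(x)\le\gamma_i(x)$. Let $c_i,c_j$ indicate that the respective clause covers $x$. Let $q$ be the total weight of the configurations in which $j$ is the only clause covering $x$, so that $q\le1-\langle c_i\rangle$.

If $\nu_i<0$, then $c_i=1$ always. If $\nu_i=0$, then $C_i\subseteq\{x\}$, and the equation $d_\ell=0$ for $\ell\notin L(x)$ reads $\langle b(x)c_i\rangle=\bar\kappa$. The same holds for $j$. Whenever $x$ is covered, $b_1\le b(x)\le2b_1$. With $k=\min(\bar\kappa,b_1)$, we obtain
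$$\langle b(x)c_i\rangle,\ \langle b(x)c_j\rangle\ge k,\qquad \langle c_i\rangle,\ \langle c_j\rangle\ge\frac k{2b_1}.\tag{6}$$

If $h_j>0$, then $C_j\subseteq\{x\}$, and truncation can only shrink the gap. Thus
$$\Gamma'\le\langle g(x)c_j\rangle.\tag{7}$$

If $h_j=0$, then $c_j=1$ always, and $d_\ell=0$ for $\ell\in L(x)$. By (4), the other literals of clause $j$ share one value $d_\ell=F$, and $\Gamma'\le-F$. With $\varphi(w)=1-2\operatorname{dist}(x,w)/n$,
$$F=\langle a(C_j)+b(C_j)-2\kappa\rangle=-\Big\langle\sum_{w\in C_j}g(w)\varphi(w)\Big\rangle.\tag{8}$$
The second expression is the average of $d_\ell-d_{\neg\ell}$ over $\ell\notin L(x)$. If in addition $q>0$, then $\nu_i=0$, so
$$F\ge\langle b(x)\rangle-\bar\kappa=\langle b(x)(1-c_i)\rangle\ge b_1q.\tag{9}$$

**Two-bit XOR under (a).** There are three situations.

1. *$h_j>0$ and $\nu_i<0$.* Then $q=0$, so (6) and (7) give $\Gamma'\le-(1-\theta)k/(2b_1)$.

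2. *$h_j>0$ and $\nu_i=0$.* Both clauses cover at most $x$, so $\kappa\ge\kappa^*$. Moreover, $\langle b(x)c_j\rangle\ge\bar\kappa$: equality holds if $\nu_j=0$, and otherwise $c_j=1\ge c_i$. Since $b(x)=\beta-\eta g(x)$, (7) gives $\Gamma'\le(\beta-\kappa^*)/\eta<0$.

3. *$h_j=0$.* Let $q_X$ be the weight of the event $C_j=X$. For $\ell\in L(x)$, the equation $d_\ell=0$ gives $(T+1)q_X\le\bar\kappa<T$. The function $\varphi$ vanishes on the negative inputs and equals $-1$ at the other positive input, where $g\ge\theta-1$. By (8),
$$F\ge(1-\theta)(1-q_X)-q\ge\frac{1-\theta}{T+1}-q .$$
Together with (9), this bounds $F$ below by a positive constant.

So $\Gamma$ never increases, and it decreases at a fixed rate at active times. Lemma 3 completes this case.

**$n$-bit XOR under (b).** Put $\alpha=1-1/T\ge2\eta$. When two or more clauses cover $x$, we have $v(x)-1\ge\alpha$.

If $h_j>0$, put $q'=\langle c_j\rangle-q$. By (7), $\Gamma'\le\theta-2\eta q'$. By (6),
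$$k\le b_1q+2b_1q'\le b_1-k/2+2b_1q'.$$
Hence $q'\ge1/40$ at active times.

If $h_j=0$, we use the following inequality, proved in Appendix 1 for every configuration with $x\in C_j$:
$$\frac{3\alpha}8\big(a(C_j)+b(C_j)-2\kappa\big)-\sum_{w\in C_j}g(w)\varphi(w)\ \ge\ v(x)-1-\theta-\frac{3\alpha\tau}4.\tag{10}$$
Averaging and using (8) gives $(1+3\alpha/8)F\ge\alpha(1/4-q)-2\theta$. For $q\le1/8$, this implies $F\ge\eta/20$. For $q>1/8$, (9) gives the same bound.

In all cases $\Gamma'\le\theta$, and $\Gamma'\le\theta-\eta/20$ at active times. Over an interval of length $\Delta$ on which $\Gamma>0$, the change in $\Gamma$ is therefore at most
$$\theta\Delta-\frac\eta{20}\Big(\frac{\eta\Delta}{20}-1\Big)\le1-\frac{\eta^2\Delta}{800}.\qquad\blacksquare$$

#### 3.1.4 Proof of Theorem 1

In a target state, the bracket in (2) equals $(1-\eta)(T-1)-\kappa^*>0$ for an included literal, and $b_1-\kappa^*<0$ for an excluded one. Condition 1 of Lemma 1 thus holds with some $\omega<1$.

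Fix $\rho\in(0,1/8)$. There is $\Phi_0>0$ such that, for large $N$, every typical unbiased run starting with all $\Phi_j\le\Phi_0$ comes within $\rho$ of $\mathcal T$, in the maximum norm, by time $t_2$. Otherwise, a sequence of counterexamples with $\Phi_0\to0$ and $N\to\infty$ would have a fluid limit contradicting Lemma 5. We now reach a deep target state in three stages.

*Stage 1.* Run the $\delta$-biased chain for time $t_1=\delta^{-3/2}$. By Lemmas 3 and 4, every fluid path has
$$\Phi_j(t_1)\le4\exp\big(\delta-\tfrac34b_1\delta^{-1/2}\big),$$
which is below $\Phi_0/2$ for small $\delta$. For large $N$, the event that all $\Phi_j(t_1)\le\Phi_0$ therefore has biased probability at least $1/2$, from every state.

Each step contributes $O(\delta^2)$ to the relative entropy $H$ of the biased run with respect to the unbiased one. So $H=O(\sqrt\delta N)\le\rho N$ for small $\delta$. An event with biased probability $Q$ and unbiased probability $P$ satisfies $Q\log(1/P)\le H+\log2$. Our event thus has probability at least $\frac14e^{-2\rho N}$ for the actual TM.

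*Stage 2.* With probability at least $1/2$, the TM then comes within $\rho$ of $\mathcal T$ in time $t_2$. Let $j\mapsto x_j$ be the corresponding bijection, and put $R=\lceil\rho N\rceil+1$.

*Stage 3.* For each $w\in X$, present $(w,0)$ for $R$ steps with all clauses selected. If $w\ne x_j$, some literal of $L(x_j)$ is false at $w$, and its counter rises for as long as clause $j$ covers $w$. Afterwards, therefore, $C_j\subseteq\{x_j\}$ for all $j$, and the counters outside $L(x_j)$ are at most $R$.

Next, for each $j$ in turn, present $(x_j,1)$ for $3R$ steps. Select only clause $j$, with $\xi_{j\ell}=1$ exactly for $\ell\notin L(x_j)$. This is possible because $v(x_j)\le1<T$. After $R$ steps the clause covers $x_j$. After $3R$ steps it includes exactly $L(x_j)$, with all depths at least $R$.

Stage 3 has $(2^n+3m)R$ steps, each with probability bounded below independently of $\rho$. Condition 2 of Lemma 1 hence holds with $K=O(\rho)$. Choosing $\rho$ small gives $e^K\omega<1$. ∎

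**Remark 1.** The noise-free analysis of XOR in [5] takes $T\le m/2$, so that both sub-patterns reach the threshold and learning stops. Here, the correct vote stays below $T$. Reinforcement continues indefinitely and repairs the damage done by wrong labels.

**Remark 2.** The range of $T$ in (b) is independent of $n$, but it is narrow and usually contains no integer. Training depends on the vote only through its ratio to $T$. A rational $T$ is thus equivalent to an integer threshold with a common integer weight on all clauses.

### 3.2 Arbitrary Operators and Input Distributions

With $T=2$, a second clause on a positive input blocks its Type I Feedback completely, as in [5]. For small noise, this suffices for every target.

**Theorem 2.** *For every $f$ and $\mathcal D$ there is $s_0$ such that the TM with $T=2$ and $s\ge s_0$ has $\mathrm{Err}(N)=e^{-\Omega(N)}$ whenever $0<\eta\le s^{-2}$.*

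*Proof.* Let $\pi$ be the least nonzero probability under $\mathcal D$, and take $s\ge2(2nm+1)$. In a target state, an included counter steps up with probability at least $\pi/16$ and down with probability at most $1/(2s)$. An excluded counter of clause $j$ steps up with probability $\frac34\eta\mathcal D(x_j)$ and down with probability at least $(1-\eta)\mathcal D(x_j)/(4s)$. Condition 1 of Lemma 1 therefore holds with $\omega=8/(\pi s)$. It remains to prove condition 2 with $K$ independent of $s$ and $\eta$.

**Moves.** We use two fast moves.

- **A:** Present $(x,1)$ for a positive $x$ with $v(x)=1$, and select only the covering clause, with all $\xi=0$.
- **B:** Present $(w,0)$ for a covered negative $w$, and select all clauses.

A state is *quiet* if no fast move changes it. In quiet states, we also use two slow moves.

- **E:** Present $(x,1)$ for a positive $x$ with $v(x)\le1$. Select one clause $j$, and set $\xi_{j\ell}=1$ for a single $\ell$ with $x\notin C_j\wedge\ell$. This lowers one counter and changes nothing else.
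- **B′:** If all positive inputs have $v=2$, present $(x,0)$ for a positive $x$.

A fast move has probability bounded below independently of $s$ and $\eta$. A quiet state changes only through a wrong label or some $\xi=1$, so its probability of changing is at most $\sigma=(2nm+1)/s$. If all positive inputs have $v=2$, we may take $\sigma=\eta$ instead. In the respective cases, a prescribed move E or B′ has probability at least $c_0\sigma$, with $c_0$ independent of $s$ and $\eta$. It is then the first change, and occurs within $\lceil1/\sigma\rceil$ steps, with probability at least $c_0/2$.

Every move can thus be carried out in bounded time with probability at least some $c_1>0$ that is independent of $s$ and $\eta$.

**The path.** We finish the clauses one at a time. A *finished* clause includes exactly $L(x)$, with these counters at $N$, for a positive $x$ that it *owns*. Distinct finished clauses own distinct inputs. No move in the following round alters a finished clause.

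As soon as an unowned positive input has $v=1$, we apply A at most $2N$ times. This finishes its covering clause and ends the round. Until then, a positive input with $v=1$ is covered only by its owner, so the state is quiet whenever no negative input is covered.

*Step 1.* For each unfinished clause $j$ in turn, repeat the following until $|C_j|\le1$.

- If a negative input is covered, apply B.
- Otherwise, if all positive inputs have $v=2$, apply B′ at an unowned one.
- Otherwise, apply E to an included literal of clause $j$.

In the last case, the clause has an included literal because it covers no negative input. It also covers no positive input with $v\le1$, so E is available. Clauses treated earlier keep $|C|\le1$, since their counters only rise.

This loop uses $O(N)$ moves. Indeed, $\sum_\ell\min(Z_{j\ell},0)$ is at least $-2nN$ and never decreases. A move B or B′ at an input covered by clause $j$ either increases this sum, or includes all $n$ literals false at that input and ends the loop. There are thus at most $2nN+1$ such moves. Only they raise the counters of clause $j$, so there are $O(N)$ moves E. Finally, every B or B′ increases the sum of all counters, which has range $O(N)$ and decreases only under E.

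*Step 2.* Apply B until no negative input is covered, which takes $O(N)$ moves. There are as many unowned positive inputs as unfinished clauses, and each such clause now covers at most one input. No unowned positive input has $v=1$, so some unowned positive $x$ has $v(x)=0$.

Choose an unfinished clause, and use E at $x$ to lower its included counters to 1. Then exclude all these literals in a single Type I step at $x$. This exceptional step has probability $\Omega(s^{-2n})$. Now $v(x)=1$, and the round ends as described above.

After $m$ rounds, all clauses are finished, and $O(N)$ further moves E bring every excluded counter to depth $N$. The whole path has at most $K_1N$ moves, where $K_1$ depends only on $n$ and $m$, and at most $m$ exceptional steps. It is followed within $O(N)$ steps with probability at least $c(s)\,c_1^{K_1N}$, for some $c(s)>0$.

Condition 2 thus holds with $K=K_1\log(1/c_1)$. Lemma 1 applies once $s>8e^K/\pi$. ∎

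### 3.3 Data on Which No Choice of Hyper-Parameters Succeeds

A rare sub-pattern survives only if the counters are lowered slowly. A frequent sub-pattern withstands its wrong labels only if they are lowered quickly. Since all clauses share one lowering rate, the two demands can conflict.

**Theorem 3.** *Let $f$ be two-bit XOR and let $\mathcal D$ have full support. Writing $x=(x_1,x_2)$, suppose that*
$$P(x_1=0,\ y=1)<P(x=(1,0),\ y=0).\tag{11}$$
*For every $(m,T,s,Th)$ there is $c>0$ such that the limiting probability of a wrong state is at least $c$, for every $N$ and every initial state.*

For any $\eta\in(0,1/2)$, condition (11) holds when $x_2$ is a fair bit independent of $x_1$ and $0<P(x_1=0)<\eta/(1+\eta)$.

*Proof.* We may assume $Th>0$, since otherwise the output is constant. Put $A=(1,0)$, $U=(1,1)$ and $\ell=\neg x_1$. Let $2\gamma>0$ be the difference between the two sides of (11), and put $R=\lceil64m/\gamma^2\rceil$. Define
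$$G_j(x)=\min_{\ell'\notin L(x)}(1-Z_{j\ell'}),\qquad G=\max\big(0,\max_jG_j(A)\big),\qquad H=\max\big(R,\max_jZ_{j\ell}\big).$$
Clause $j$ covers $x$ exactly when $G_j(x)\ge1$. Call a state *fragile* if either of the following holds:

1. $G<3R$.
2. $H<3R$, and for some $x\in\{A,U\}$, fewer than $T$ clauses have $G_j(x)\ge3R$.

**Fragile states are close to wrong states.** In the first case, present $(A,0)$ for $3R$ steps with all clauses selected. Then no clause covers $A$.

In the second case, do the same with $(x,0)$. Fewer than $T$ clauses then cover $x$, and all $Z_{j\ell}$ are still below $3R$. Next present $(x,1)$ repeatedly with all clauses selected, setting $\xi=1$ only for the counters $Z_{j\ell}\ge2$. The set of clauses covering $x$ does not change, so this feedback remains available. Once all $Z_{j\ell}\le1$, one more step excludes $\ell$ from every clause. Every clause covering $(0,1)$ then also covers $U$, so the state is wrong.

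From a fragile state, a wrong state is thus reached within $6R+1$ steps, with probability bounded below independently of $N$.

**Fragile states are frequent.** Consider $R$ steps from a state that is not fragile. At each step, put
$$\hat\kappa=\frac1s\sum_xP(x,1)u_1(x),\qquad \hat a=\sum_{x:\,x_1=0}P(x,1)u_1(x)\le\tfrac12P(x_1=0,y=1).$$
Center the untruncated increments of the $4m$ counters, and let $M$ be the largest absolute value of the resulting martingales at the end of the block. Each has variance at most $R$, so $\mathbb EM\le2\sqrt{mR}$.

At the end of the block, $G\ge2R$. The clause attaining it has therefore covered $A$ throughout. Take the counter that attained this clause's $G_j(A)$ at the start. Its mean untruncated increment is at least $\frac12P(A,0)-\hat\kappa$, and truncation can only raise it. Hence, with the sum taken over the block,
$$\Delta G\le\sum\big(\hat\kappa-\tfrac12P(A,0)\big)+M.$$

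If $H>R$ at the end, the clause attaining it has included $\ell$ throughout. The mean untruncated increment of that counter is at most $\hat a-\hat\kappa$, and truncation can only lower it. Hence
$$\Delta H\le\sum(\hat a-\hat\kappa)+M.$$
If instead $H=R$ at the end, then $\Delta H\le0$, and $H<3R$ held at the start. As that state was not fragile, $u_1(A)=u_1(U)=0$ throughout the block. So $\hat\kappa=\hat a/s\le\hat a$, and the same bound holds.

On adding the two bounds, $\hat\kappa$ cancels:
$$\mathbb E\,\Delta(G+H)\le-\gamma R+4\sqrt{mR}\le-\gamma R/2 .$$
Over a block that starts in a fragile state, $G+H$ increases by at most $2R$. Since $G+H$ is bounded for fixed $N$, the limiting probability $\phi$ of fragility satisfies $2\phi\ge\gamma(1-\phi)/2$. Thus $\phi\ge\gamma/(4+\gamma)$. Combining this with the first part proves the theorem. ∎

## 4 Conclusions

Deep automata do not by themselves make the positive-polarity TM reliable under label noise. At every positive noise rate, some input distribution defeats all fixed choices of hyper-parameters. For each given function and distribution, however, a positive amount of noise is tolerated with exponentially small failure probability. For XOR and AND with uniform inputs, every rate below $1/2$ is tolerated. Both positive results use $T$ to separate the clauses without ending their reinforcement.

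Several questions remain. The hyper-parameters in Theorem 1 depend on $\eta$, and the noise threshold obtained in Theorem 2 is very small. OR and functions with irrelevant inputs are covered only by Theorem 2. We have not proved a polynomial bound on the training time, nor treated clauses of negative polarity.

## Appendix 1

We prove (10). Let $C=C_j$ have dimension $d$, and let $\chi$ equal $1$ on positive inputs and $-1$ on negative inputs. Then $-g=(1-\tau\chi)+(v-1)$. We bound three contributions.

**The label term.** We claim that
$$\sum_{w\in C}(1-\tau\chi(w))\varphi(w)\ge-\theta.\tag{12}$$
The point $x$ contributes $-\theta$, which settles $d=0$. For $d=1$, its neighbour contributes $(1+\tau)(1-2/n)\ge0$. For $d\ge2$, the parity $\chi$ is orthogonal on $C$ to the affine function $\varphi$, so the sum equals $|C|(1-d/n)\ge0$.

**The vote term.** We claim that
$$\sum_{w\in C}(v(w)-1)\varphi(w)\ge v(x)-1-\mathbf 1[d\ge2]\,\frac{(T-1)|C|}4.\tag{13}$$
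On $C$ we have $0\le v-1\le T-1$, and $\varphi(x)=1$. For $d\le1$, the function $\varphi$ is nonnegative on $C$.

For $d\ge2$ and $w$ uniform in $C$, we have $\varphi(w)\ge1-2\operatorname{dist}(x,w)/d=S_d/d$, where $S_d$ is a sum of $d$ independent fair signs. The negative part of $\varphi$ thus has mean at most $\mathbb E|S_d|/(2d)$. This equals $1/4$ for $d=2,3$, and is at most $1/(2\sqrt d)\le1/4$ for $d\ge4$.

**The total feedback.** We have $a+b\ge T-\tau>0$ on positive inputs, and $a+b\ge T+\tau/T$ on covered negative inputs. By Lemma 2, $2\kappa<T+\tau$. Therefore $a(x)+b(x)-2\kappa\ge-2\tau$.

For $d\ge2$, the set $C\setminus\{x\}$ has $|C|/2$ negative inputs and at least $|C|/4$ positive inputs. It contributes at least
$$|C|\Big(\frac{3T}4+\frac\tau{2T}-\frac\tau4\Big)\ge\frac23T|C|,$$
because $T/12+\tau/(2T)\ge\sqrt{\tau/6}\ge\tau/4$ for $\tau\le2$. As $\alpha T=T-1$, we obtain
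$$\frac{3\alpha}8\big(a(C)+b(C)-2\kappa\big)\ge-\frac{3\alpha\tau}4+\mathbf 1[d\ge2]\,\frac{(T-1)|C|}4.\tag{14}$$

Adding (12), (13) and (14) gives (10). ∎
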